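# IDEAL READS: A SHORTER PROOF OF THE ENGRAM RE-ENTRY BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a test condition returns, ENGRAM initialises its model from a memory read and a carried residual. Its main theorem bounds the resulting parameter error by four terms, or by three under full carry. We prove both forms in one short argument, directly from the definitions, by replacing the two memory reads with their ideal values. No decomposition of the residual and no property of the stored map is needed. The original proof is already short, and ours streamlines it without changing its underlying mechanism, the triangle inequality. For the Euclidean norm and ENGRAM's orthonormal basis, the same comparison gives a stronger bound, which is attained whenever the basis is neither empty nor complete. We also sharpen the companion estimate for repeated visits, assuming linearly independent stationary keys, fixed targets and basis, empty initial memory, and contracting visits with bounded disturbances.

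## 1 INTRODUCTION

A model that adapts during deployment may meet the same condition many times. ENGRAM (Anonymous, 2026) exploits this by storing parameter adjustments in a linear associative memory. Whatever the memory fails to reproduce is kept in a residual and passed to the next batch. Theorem 1 of that paper, its only result labelled a theorem, bounds the distance between the resulting initialisation and a reference for the returning condition. Its proof splits the residual along the memory's basis, assembles a four-vector identity, and reworks the calculation for full carry. Can both bounds be seen without these calculations?

They can, by comparison with an ideal memory. The error involves exactly two reads. If each returned the projection of its target onto the basis, only an out-of-basis mismatch would remain. The actual error exceeds this mismatch by at most the errors of the two reads, the second weighted by the carry factor.

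**Contributions. (1) One argument for both bounds.** We prove the four-term bound for every carry factor, and the three-term bound appears on the way (Theorem 1). No lemma is used. **(2) The sharp Euclidean form.** When reads lie in the span of an orthonormal basis, the terms combine in two orthogonal groups. Equality is attainable if that span is a nonzero proper subspace (Proposition 1). **(3) Explicit recall rates.** In the original paper's idealised model of repeated visits, with independent stationary keys and a fixed basis, we improve the constants for uniform random visits and make the cyclic rate explicit (Proposition 2). The first contribution does not depend on the other two.

**Related work.** Appendix B compares our argument with the original proof, the only earlier one we know, and credits the techniques we borrow.

## 2 METHOD

**Shared memory.** An adaptation method, the *host*, updates parameters in $\mathbb{R}^d$ with source value $\phi_{\rm src}$. ENGRAM keeps a map $\mathbf{A}=\mathbf{U}\mathbf{M}$, where $\mathbf{U}\in\mathbb{R}^{d\times r}$ has orthonormal columns and $\mathbf{M}\in\mathbb{R}^{r\times m}$. A batch with key $\mathbf{k}\in\mathbb{R}^m$ receives the *read* $\mathbf{A}\mathbf{k}$. Write $\mathbf{P}=\mathbf{U}\mathbf{U}^\top$ and $\mathbf{P}^\perp=\mathbf{I}-\mathbf{P}$. Vector norms are Euclidean unless stated otherwise.

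**Compensate and read.** Suppose a batch with key $\mathbf{k}_j$ leaves the host at $\phi_{\rm src}+\mathbf{y}_j$. Let $\mathbf{A}$ and $\mathbf{P}$ be the map and projector after that batch. Basis growth appends a zero row to $\mathbf{M}$ and so does not alter $\mathbf{A}$. If the next batch has key $\mathbf{k}_i$, the algorithm sets

$$\boldsymbol{\delta}_j=\mathbf{y}_j-\mathbf{A}\mathbf{k}_j,\qquad \phi_i^-=\phi_{\rm src}+\mathbf{A}\mathbf{k}_i+h\boldsymbol{\delta}_j. \tag{1}$$

Here $h\in[0,1]$ is the carry factor, and $h=1$ is *full carry*.

**Re-entry error.** Let $\mathbf{y}_i^*,\mathbf{y}_j^*\in\mathbb{R}^d$ be arbitrary reference adjustments. By Equation (1), the error $\boldsymbol{\varepsilon}=\phi_i^--\phi_{\rm src}-\mathbf{y}_i^*$ is

$$\boldsymbol{\varepsilon}=(\mathbf{A}\mathbf{k}_i-\mathbf{y}_i^*)+h(\mathbf{y}_j-\mathbf{A}\mathbf{k}_j). \tag{2}$$

We use the original names for the four quantities that control it:

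$$\begin{aligned}
R&=\|\mathbf{A}\mathbf{k}_i-\mathbf{P}\mathbf{y}_i^*\| &&\text{(retrieval error)},\\
L&=\|\mathbf{P}\mathbf{y}_j-\mathbf{A}\mathbf{k}_j\| &&\text{(consolidation lag)},\\
B&=\|\mathbf{P}^\perp(h\mathbf{y}_j^*-\mathbf{y}_i^*)\| &&\text{(out-of-basis mismatch)},\\
C&=\|\mathbf{P}^\perp(\mathbf{y}_j-\mathbf{y}_j^*)\| &&\text{(carried adaptation error)}.
\end{aligned}$$

## 3 GUARANTEES AND LIMITS OF RECALL

We begin with a single return, which requires no assumption on the host, and then turn to repeated visits. Appendix A contains the proofs.

**Theorem 1 (re-entry; Anonymous, 2026).** *For the initialisation in Equation (1), every $h\in[0,1]$, and all references $\mathbf{y}_i^*,\mathbf{y}_j^*$,*

$$\|\boldsymbol{\varepsilon}\|\;\le\;R+hL+\|\mathbf{P}^\perp(h\mathbf{y}_j-\mathbf{y}_i^*)\|\;\le\;R+hL+B+hC. \tag{3}$$

*The same holds for any norm, any $h\ge0$, and arbitrary matrices $\mathbf{A}\in\mathbb{R}^{d\times m}$ and $\mathbf{P}\in\mathbb{R}^{d\times d}$.*

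At $h=1$, the first inequality is the main-text form of the original theorem, its Equation (7). The outer inequality is the general form, its Equation (22).

The theorem contains the triangle inequality as a special case. Take empty memory, $\mathbf{A}=\mathbf{0}$ and $\mathbf{P}=\mathbf{0}$, with $h=1$, $\mathbf{y}_j^*=\mathbf{y}_j-\mathbf{u}$, and $\mathbf{y}_i^*=\mathbf{y}_j^*-\mathbf{v}$. Equation (3) then says $\|\mathbf{u}+\mathbf{v}\|\le\|\mathbf{u}\|+\|\mathbf{v}\|$. Every proof must therefore use or re-establish this inequality, and it is the only inequality ours uses.

**Proposition 1 (the sharp Euclidean form).** *For the Euclidean norm, with $\mathbf{A}=\mathbf{U}\mathbf{M}$ and $\mathbf{P}=\mathbf{U}\mathbf{U}^\top$ as in Section 2,*

$$\|\boldsymbol{\varepsilon}\|^2\le(R+hL)^2+(B+hC)^2. \tag{4}$$

*If $0<r<d$, then for every state of the algorithm and all prescribed values $R,B,C\ge0$, some pair of references realises these values and gives equality.*

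For such a basis, Equation (4) is thus the best bound that depends only on $h$ and the four quantities.

**Repeated visits.** The original paper controls $R$ in the following idealised model. The basis is fixed. The unit keys $\mathbf{k}_1,\dots,\mathbf{k}_K$ are linearly independent, and their Gram matrix has least eigenvalue $\lambda>0$. Starting from $\mathbf{M}_0=\mathbf{0}$, visit $n$ makes an update of the form $\mathbf{M}_{n+1}=\mathbf{M}_n+\mathbf{g}_n\mathbf{k}_{j_n}^\top$. Given fixed targets $\mathbf{c}_j^*$, let $\mathbf{M}^*$ be the map of least Frobenius norm with $\mathbf{M}^*\mathbf{k}_j=\mathbf{c}_j^*$ for all $j$. The errors $\mathbf{E}_n=\mathbf{M}_n-\mathbf{M}^*$ are assumed to satisfy

$$\mathbf{E}_{n+1}\mathbf{k}_{j_n}=\mathbf{T}_n\mathbf{E}_n\mathbf{k}_{j_n}+\xi_n,\qquad\|\mathbf{T}_n\|_2\le a<1,\qquad\|\xi_n\|\le\nu. \tag{5}$$

The original fixes one matrix $\mathbf{T}$ per key. We allow both $\mathbf{T}_n$ and $\xi_n$ to depend on the visit and the history.

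**Proposition 2 (explicit recall rates).** *Assume the model above.*

*(a) If each $j_n$ is uniform and independent of the past, then*

$$\mathbb{E}\|\mathbf{E}_n\|_F^2\le\Big(1-\frac{(1-a)\lambda}{K}\Big)^n\|\mathbf{E}_0\|_F^2+\frac{K\nu^2}{(1-a)^2\lambda}.$$

*(b) If each successive cycle of $K$ visits uses every key once, in any order, then*

$$\|\mathbf{E}_{\ell K}\|_F\le\theta^\ell\|\mathbf{E}_0\|_F+K\nu\,\frac{1-\theta^\ell}{1-\theta},\qquad\theta=\sqrt{1-\frac{(1-a)\lambda}{(1+a)K^2}}<1.$$

These bounds imply the original Proposition 4, because $1-a\ge(1-a^2)/2$ and $(1-a)^{-2}\le2(1+a^2)/(1-a^2)^2$. As observed there, the targets $\mathbf{c}_j^*=\mathbf{U}^\top\mathbf{y}_j^*$ give $R=\|\mathbf{E}_n\mathbf{k}_i\|\le\|\mathbf{E}_n\|_F$, which connects them to Theorem 1.

## 4 CONCLUSION

The re-entry error is at most the error of an ideal memory plus the cost of two imperfect reads. This comparison proves both forms of the ENGRAM theorem and leads to their sharp Euclidean version.

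**Limitations.** The simplification is modest: it removes steps from an elementary proof and introduces no new principle. None of the bounds concerns prediction accuracy. Proposition 2 assumes Equation (5), which we do not verify for any host.

## A PROOFS

### A.1 The re-entry bound

*Proof of Theorem 1.* In Equation (2), replace the reads $\mathbf{A}\mathbf{k}_i$ and $\mathbf{A}\mathbf{k}_j$ by $\mathbf{P}\mathbf{y}_i^*$ and $\mathbf{P}\mathbf{y}_j$. This moves $\boldsymbol{\varepsilon}$ by at most $R+hL$ and turns it into $\mathbf{P}^\perp(h\mathbf{y}_j-\mathbf{y}_i^*)$, which proves the first inequality. Replacing $\mathbf{y}_j$ by $\mathbf{y}_j^*$ moves the latter vector by $hC$ and leaves a vector of norm $B$, which proves the second. □

### A.2 The sharp Euclidean form

*Proof of Proposition 1.* The first replacement above moves $\boldsymbol{\varepsilon}$ by a vector in the range of $\mathbf{P}$, of norm at most $R+hL$. It ends at a vector in the kernel of $\mathbf{P}$, of norm at most $B+hC$. Pythagoras' theorem gives Equation (4).

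For equality, choose a unit vector $\mathbf{u}$ in the range of $\mathbf{P}$ with $\mathbf{P}\mathbf{y}_j-\mathbf{A}\mathbf{k}_j=L\mathbf{u}$, and a unit vector $\mathbf{w}$ in its kernel. The references

$$\mathbf{y}_j^*=\mathbf{y}_j-C\mathbf{w},\qquad\mathbf{y}_i^*=\mathbf{A}\mathbf{k}_i-R\mathbf{u}+h\mathbf{P}^\perp\mathbf{y}_j^*-B\mathbf{w}$$

realise the prescribed values and give $\boldsymbol{\varepsilon}=(R+hL)\mathbf{u}+(B+hC)\mathbf{w}$. □

### A.3 Recall across repeated visits

*Proof of Proposition 2.* The rows of $\mathbf{M}^*$ lie in the span of the keys, since projecting them onto it preserves the constraints. The rows of every $\mathbf{E}_n$ therefore lie there too. On this span, $\sum_j\mathbf{k}_j\mathbf{k}_j^\top$ has the same eigenvalues as the Gram matrix, so

$$\sum_{j=1}^K\|\mathbf{E}_n\mathbf{k}_j\|^2\ge\lambda\|\mathbf{E}_n\|_F^2. \tag{6}$$

Also, if $\mathbf{E}'=\mathbf{E}+\mathbf{g}\mathbf{k}^\top$ with $\|\mathbf{k}\|=1$, then

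$$\|\mathbf{E}'\|_F^2-\|\mathbf{E}\|_F^2=\|\mathbf{E}'\mathbf{k}\|^2-\|\mathbf{E}\mathbf{k}\|^2, \tag{7}$$

because both sides equal $2\langle\mathbf{g},\mathbf{E}\mathbf{k}\rangle+\|\mathbf{g}\|^2$.

(a) Put $x=\|\mathbf{E}_n\mathbf{k}_{j_n}\|$. Convexity of the square gives $(ax+\nu)^2\le ax^2+\nu^2/(1-a)$. Hence, by Equations (5) and (7),

$$\|\mathbf{E}_{n+1}\|_F^2\le\|\mathbf{E}_n\|_F^2-(1-a)x^2+\frac{\nu^2}{1-a}.$$

By Equation (6), the mean of $x^2$ given the past is at least $\lambda\|\mathbf{E}_n\|_F^2/K$. Taking expectations and summing the geometric series proves (a).

(b) Fix one realised cycle and relabel its keys, matrices, and disturbances by $s=1,\dots,K$ in visiting order. Visit $s$ sends $\mathbf{E}$ to $\mathcal{L}_s\mathbf{E}+\xi_s\mathbf{k}_s^\top$, where

$$\mathcal{L}_s\mathbf{E}=\mathbf{E}+(\mathbf{T}_s-\mathbf{I})\mathbf{E}\mathbf{k}_s\mathbf{k}_s^\top.$$

For every $\mathbf{E}$, Equation (7) gives

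$$\|\mathcal{L}_s\mathbf{E}\|_F^2\le\|\mathbf{E}\|_F^2-(1-a^2)\|\mathbf{E}\mathbf{k}_s\|^2. \tag{8}$$

Let $\mathbf{F}_0$ be the error at the start of the cycle, and set $\mathbf{F}_s=\mathcal{L}_s\mathbf{F}_{s-1}$. The maps $\mathcal{L}_s$ are linear and non-expansive, so the true error at the end of the cycle is within $K\nu$ of $\mathbf{F}_K$.

Put $x_s=\|\mathbf{F}_{s-1}\mathbf{k}_s\|$. Since $\|\mathbf{F}_t-\mathbf{F}_{t-1}\|_F\le(1+a)x_t$,

$$\|\mathbf{F}_0\mathbf{k}_s\|\le x_s+(1+a)\sum_{t<s}x_t\le(1+a)\sum_{t=1}^Kx_t.$$

Equation (6), the Cauchy–Schwarz inequality, and Equation (8) summed over the cycle now give

$$\lambda\|\mathbf{F}_0\|_F^2\le(1+a)^2K^2\sum_{t=1}^Kx_t^2\le\frac{1+a}{1-a}\,K^2\big(\|\mathbf{F}_0\|_F^2-\|\mathbf{F}_K\|_F^2\big).$$

Thus $\|\mathbf{F}_K\|_F\le\theta\|\mathbf{F}_0\|_F$, and so $\|\mathbf{E}_{(\ell+1)K}\|_F\le\theta\|\mathbf{E}_{\ell K}\|_F+K\nu$. Induction on $\ell$ proves (b). □

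## B RELATED WORK

**The original proof.** Theorem 1 and its four quantities are due to Anonymous (2026, Appendix B.4). Both proofs start from the definition of the residual and rely on the triangle inequality. In between, the original notes that the preceding read lies in the basis, decomposes the residual accordingly, and inserts reference terms to obtain a four-vector identity. It then writes a second identity for full carry. Our proof needs neither the range condition nor the residual decomposition. It makes two substitutions, and stopping after the first gives the full-carry bound.

The two arguments remain closely related. The displacements in our substitutions, together with the final vector, are the four vectors of the original identity, and that identity is also valid for arbitrary $\mathbf{A}$ and $\mathbf{P}$. The original paper also remarks on the orthogonality behind Proposition 1, although it states neither Equation (4) nor its sharpness.

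**Comparison with an ideal process.** Replacing computed quantities by ideal ones and paying for the difference is a standard device in error analysis. The virtual iterates used to study error feedback (Stich & Karimireddy, 2019) are an example that also involves a compensating residual. We claim only its application here.

**Projection methods.** The proof of Proposition 2 keeps the original paper's framework, including Equations (6) to (8) and the treatment of cyclic disturbances. Part (a) follows the randomized Kaczmarz analysis of Strohmer & Vershynin (2009), and at $a=0$ it is the noisy estimate of Needell (2010). Our only change is to use convexity in place of the original's choice of parameter in Young's inequality, which removes a case distinction and improves the constants.

In part (b), a one-cycle estimate replaces the original's compactness argument. This estimate follows the sufficient-decrease technique used for cyclic coordinate descent by Beck & Tetruashvili (2013). Oswald & Zhou (2015) obtain finer rates for classical cyclic Kaczmarz iterations, and we do not claim that our dependence on $K$ is optimal. Evron et al. (2022) connect such projection methods to forgetting under cyclic and random task orders.
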